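# The Exact Step-Size Region of Federated Douglas–Rachford Splitting for Minimax Problems with a Shared Dual Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Douglas–Rachford (DR) splitting is attractive in federated learning because it needs no bound on data heterogeneity. A recent method applies it to nonconvex–strongly-concave minimax problems, but lets every client maximize over a private dual variable, which changes the problem being solved. We ask when DR converges if the clients must agree on the dual variable too, and we answer this exactly. Let the losses be $L$-smooth and $\mu$-strongly concave, with $\kappa=L/\mu$. With primal step $\beta$, dual step $\eta$ and relaxation $\lambda$, the DR residual vanishes on every instance if and only if

$$\beta L<1-\lambda/2\qquad\text{and}\qquad \kappa\beta^2L^2+(\kappa-1)\beta/\eta<1 .$$

Convex regularizers are allowed in both variables. Outside the closure of this region, DR diverges exponentially on quadratic problems with a strongly convex primal objective. In particular, no common step size $\beta=\eta$ works once $\kappa\ge2$. Inside the region, suitable steps give $O(\sqrt\kappa\,\epsilon^{-2})$ communication rounds, and the iterates converge under a Kurdyka–Łojasiewicz (KL) assumption on the primal objective alone.

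## 1 Introduction

In federated learning, clients train one model while their data stay local. Several training tasks, including AUC maximization and distributionally robust learning, are minimax problems. Their dual variable describes the pooled data, so it is common to all clients.

**Table 1:** Federated methods for nonconvex–strongly-concave problems. Round counts are as stated by the authors, whose oracles and stationarity measures differ.

| | Dual variable | Step-size condition | Rounds |
|---|---|---|---|
| FESS-GDA (Shen et al., 2024) | shared | sufficient | $O(\kappa\epsilon^{-2})$ |
| FFMDR (Anonymous) | private | sufficient, $\beta=O(1/(\kappa L))$ | $O(\kappa^2\epsilon^{-2})$ |
| Algorithm 1 | shared | **necessary and sufficient** | $O(\sqrt\kappa\,\epsilon^{-2})$ |

We study

$$\min_{x\in\mathbb R^l}\max_{y\in\mathbb R^d}\ f(x,y)+g(x)-h(y),\qquad f:=\frac1n\sum_{i=1}^nf_i, \tag{1}$$

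where each $f_i$ is smooth and strongly concave in $y$, and $g,h$ are convex. For $h=0$, this is the problem posed in *A Fast Federated Method for Minimax Problems with Sequential Convergence Guarantees* (Anonymous).

That paper's method, FFMDR, applies DR to $\frac1n\sum_i\max_{y}f_i(x,y)+g(x)$. This makes the theory of DR for nonconvex minimization available. However, an average of maxima equals the maximum of the average only where the local maximizers coincide. Section 5 gives a two-client example in which the two problems have different solutions.

The natural repair is to impose consensus on $y$ as well. DR then acts on the field $(\nabla_xf_i,-\nabla_yf_i)$, which is neither monotone nor a gradient, so neither standard theory of DR applies. We determine the step sizes for which this iteration converges.

### 1.1 Contributions

Our main result, Theorem 2, gives the exact convergence region in all three parameters and settles its boundary. It holds for every $\kappa>1$ and every number $n\ge2$ of clients, with no heterogeneity bound and no Minty-type condition.

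The proof combines a sharp two-point inequality for smooth, strongly concave functions (Proposition 2) with a potential function (Theorem 1). The potential decreases right up to the parameters at which explicit quadratic instances fail. Thus nonlinear losses and nonsmooth regularizers cost nothing in step size.

The same potential gives the round complexity (Theorem 3), convergence of the model parameters (Theorem 4), and tolerance to inexact local solves (Proposition 4). We treat full participation and deterministic local solvers only.

### 1.2 Related work

**DR without monotonicity.** The monotone theory goes back to Lions & Mercier (1979). For nonconvex minimization, Li & Pong (2016) proved convergence, and Tran-Dinh et al. (2021) gave a federated version. Themelis & Patrinos (2020) obtained tight step sizes using the envelope of Patrinos et al. (2014). Our first condition, $\beta L<1-\lambda/2$, is their bound. Evens et al. (2025) treat nonmonotone operators under semimonotonicity, which yields a weak Minty inequality at a solution. Problem (1) need not satisfy such an inequality. Grimmer et al. (2023) analyze damped proximal point methods for minimax problems without splitting.

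**Federated and centralized minimax methods.** Local descent–ascent methods are studied by Sharma et al. (2022) and Shen et al. (2024). The closest algorithm we know is FedMM (Shen et al., 2021), which enforces consensus on both variables through an augmented Lagrangian and gives sufficient conditions for convergence. We know of no earlier exact region for a splitting method on (1). For centralized descent–ascent, Li et al. (2022) showed that a step ratio of order $\kappa$ is necessary and sufficient *locally*. The order $\sqrt\kappa\,\epsilon^{-2}$ is known from centralized upper and lower bounds (Lin et al., 2020; Zhang et al., 2021; Zhang et al., 2026). What is new in Theorem 3 is that plain DR attains it.

**Proof ideas.** Adding a squared residual to an indefinite potential goes back to Brayton & Moser (1964). Ma et al. (2026) relate the KL exponent of a minimax merit function to that of the max function. The running average in Lemma 1 is a multiplier of the type introduced by Zames & Falb (1968); see also Lessard et al. (2016). The final KL argument follows Attouch & Bolte (2009).

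## 2 Preliminaries

Subscripts $x$ and $y$ denote the primal and dual blocks of a vector. We write $\mathrm{Prox}_{\beta g}(s):=\arg\min_x\{g(x)+\|x-s\|^2/(2\beta)\}$ and

$$\Phi(x):=\max_y\{f(x,y)-h(y)\},\qquad \Psi:=\Phi+g .$$

**Assumption 1.** *There are constants $L>\mu>0$ such that:*

*(i) each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^l\times\mathbb R^d$, and each $f_i(x,\cdot)$ is $\mu$-strongly concave;*

*(ii) $g$ and $h$ are proper, closed and convex, and $\inf\Psi>-\infty$.*

We put $\kappa:=L/\mu$. The following facts are standard; see Chen et al. (2021).

**Proposition 1.** *The maximizer $y(x)$ defining $\Phi(x)$ is unique and $\kappa$-Lipschitz in $x$. Moreover, $\nabla\Phi(x)=\nabla_xf(x,y(x))$, and $\Phi+\frac L2\|\cdot\|^2$ is convex.*

A point $x$ is stationary for (1) if $0\in\partial\Psi(x)=\nabla\Phi(x)+\partial g(x)$.

**Definition 1.** *$\Psi$ is a KL function with exponent $\alpha\in[0,1)$ if for each $\bar x\in\operatorname{dom}\partial\Psi$ there are $c,\varepsilon>0$ such that $\operatorname{dist}(0,\partial\Psi(x))\ge c(\Psi(x)-\Psi(\bar x))^\alpha$ whenever $\|x-\bar x\|<\varepsilon$ and $0<\Psi(x)-\Psi(\bar x)<\varepsilon$.*

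## 3 Federated minimax DR with a shared dual variable

Algorithm 1 is relaxed DR for the consensus form of (1), with one step size per block. We assume $\beta L<1$, so that each local problem is strongly convex–strongly concave. Its saddle point is then unique and Lipschitz in $s_i^t$.

> **Algorithm 1.** Input: $\beta\in(0,1/L)$, $\eta>0$, $\lambda\in(0,2)$ and $s_i^0\in\mathbb R^l\times\mathbb R^d$. For $t=0,1,\dots$:
>
> 1. Client $i$ computes the saddle point $w_i^t$ of
> $$f_i(x,y)+\frac1{2\beta}\|x-s^t_{i,x}\|^2-\frac1{2\eta}\|y-s^t_{i,y}\|^2 .$$
> 2. The server forms $\tilde z^t=\frac1n\sum_i(2w_i^t-s_i^t)$ and broadcasts $z^t=\big(\mathrm{Prox}_{\beta g}(\tilde z^t_x),\ \mathrm{Prox}_{\eta h}(\tilde z^t_y)\big)$.
> 3. Client $i$ sets $s_i^{t+1}=s_i^t+\lambda(z^t-w_i^t)$.

The local problem of FFMDR is the formal limit $\eta=\infty$, in which the clients ignore the server's dual variable.

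We stack the clients' vectors and use the inner product $\frac1n\sum_i\langle w_i,w_i'\rangle$. A vector $z$ is identified with $(z,\dots,z)$. The function $F(w):=\frac1n\sum_if_i(w_i)$ then has gradient $(\nabla f_i(w_i))_i$, is $L$-smooth, and is $\mu$-strongly concave in $w_y$. The **residual** is

$$r^t:=z^t-w^t .$$

It measures both disagreement and stationarity. Appendix B shows that, for a constant $C$ depending only on $L,\mu,\beta,\eta$,

$$\|z_y^t-y(z_x^t)\|+\operatorname{dist}(0,\partial\Psi(z_x^t))\le C\|r^t\| . \tag{2}$$

## 4 Convergence analysis

### 4.1 Step-size region and communication complexity of Algorithm 1

Put $\nu:=1-\lambda/2$. The region of interest is

$$\beta L<\nu,\qquad \chi:=\kappa\beta^2L^2+(\kappa-1)\frac\beta\eta<1. \tag{3}$$

We begin with two inequalities. Both hold for every $L$-smooth function $F$ that is $\mu$-strongly concave in its second block.

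**Proposition 2.** *For points $w,w'$, let $\delta=w'-w$, $\xi=\nabla F(w')-\nabla F(w)$ and*

$$\tau_F=F(w')-F(w)-\tfrac12\langle\nabla F(w)+\nabla F(w'),\delta\rangle .$$

*Then*

$$2|\tau_F|\le S:=\langle\xi_x,\delta_x\rangle-\frac{\kappa+1}{\kappa-1}\langle\xi_y,\delta_y\rangle+L\|\delta_x\|^2-\frac L{\kappa-1}\|\delta_y\|^2 .$$

**Proposition 3.** *Let $a\ge L$ and $b=(a\mu-L^2)/(a-\mu)$. For all $w$ and $\delta$,*

$$F(w+\delta)\le F(w)+\langle\nabla F(w),\delta\rangle+\tfrac a2\|\delta_x\|^2-\tfrac b2\|\delta_y\|^2 .$$

Condition (3) says precisely that there is a number $\omega$ with

$$\max\Big\{\beta L+\frac1\nu-\nu,\ \ \kappa\beta L+\frac{\kappa-1}{\eta L}\Big\}<\omega<\frac1{\beta L}. \tag{4}$$

Fix such an $\omega$, and set $K_x:=\omega-\beta L$ and $K_y:=\frac{\kappa+1}{\kappa-1}K_x$. Define

$$\Lambda_t:=F(w^t)+\langle\nabla F(w^t),r^t\rangle+g(z_x^t)-h(z_y^t),$$

$$H_t:=\Lambda_t+\frac{K_x+\nu}{2\beta}\|r_x^t\|^2+\frac{K_y+\nu-2}{2\eta}\|r_y^t\|^2+\frac{A_x^t}\beta+\frac{A_y^t}\eta .$$

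Here $A_x^t,A_y^t\ge0$ are memory terms for the two regularizers, constructed in Lemma 1. Their initial values are $\frac\lambda2\|r_x^0\|^2$ and $\frac\lambda2\|r_y^0\|^2$.

**Theorem 1.** *Suppose Assumption 1 and (4) hold. Let $\delta=w^{t+1}-w^t$ and $\xi=\nabla F(w^{t+1})-\nabla F(w^t)$. Then $H_t\ge\Psi(z_x^t)$ and*

$$\lambda(H_t-H_{t+1})\ge c_x\|\delta_x\|^2+c_y\|\delta_y\|^2+\eta\|\xi_y\|^2, \tag{5}$$

*where $c_x:=\frac1\beta-\omega L>0$ and $c_y:=\frac{L(\omega-\kappa\beta L)}{\kappa-1}-\frac1\eta>0$.*

Our main result is that this argument loses nothing.

**Theorem 2.** *Fix $n\ge2$, $L>\mu>0$, $\beta\in(0,1/L)$, $\eta>0$ and $\lambda\in(0,2)$. The following are equivalent.*

*(a) Condition (3) holds.*

*(b) In all dimensions, for every instance satisfying Assumption 1 and every $s^0$, we have $r^t\to0$.*

*Under (a), $\sum_t\|r^t\|^2<\infty$ and $\sum_t\operatorname{dist}^2(0,\partial\Psi(z_x^t))<\infty$.*

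*If either inequality in (3) is strictly reversed, there is a quadratic instance with $l\le3$, $d=1$, $h=0$ and strongly convex $\Psi$ on which $\|r^t\|$ grows exponentially for almost every $s^0$.*

**Remark 1.** For $\eta=\beta$, the second condition reads $\kappa\beta^2L^2<2-\kappa$. So for $\kappa\ge2$, DR with a single step size can diverge however small the step and the relaxation are. In contrast, increasing $\eta$ never leaves the region. The value $\eta=\infty$ is singular: it changes the fixed points, while no finite value does.

The region contains primal steps of order $1/(L\sqrt\kappa)$. To state the resulting complexity, let $\hat x^t:=\mathrm{Prox}_{\Psi/(2L)}(z_x^t)$. The vector $2L(z_x^t-\hat x^t)\in\partial\Psi(\hat x^t)$ is the gradient of the Moreau envelope of $\Psi$ at $z_x^t$.

**Theorem 3.** *Suppose Assumption 1 holds. Take $\lambda=1$, $\beta=1/(4L\sqrt\kappa)$, $\eta=\sqrt\kappa/L$ and $\omega=2\sqrt\kappa$. Then*

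$$\frac1T\sum_{t=0}^{T-1}\|2L(z_x^t-\hat x^t)\|^2\le\frac{480\sqrt\kappa\,L\,(H_0-\inf\Psi)}T .$$

**Remark 2.** Pick a common point $w^0$ and set $s_i^0=w^0+(\beta\nabla_xf_i(w^0),-\eta\nabla_yf_i(w^0))$. Then $w_i^0=w^0$ for all $i$, and $H_0$ depends on the clients only through $f(w^0)$ and $\nabla f(w^0)$. Heterogeneity therefore does not enter even the constant in Theorem 3.

### 4.2 Sequential convergence of Algorithm 1

The next theorem places the KL assumption on $\Psi$ rather than on a potential function.

**Theorem 4.** *Suppose Assumption 1 and (3) hold, and that $\Psi$ is level-bounded and is a KL function with exponent $\alpha$. Then $z^t$ and all $w_i^t$ converge to $(x^*,y(x^*))$ for a stationary point $x^*$ of (1). Moreover:*

*(i) if $\alpha\le\frac12$, the convergence is R-linear;*

*(ii) if $\alpha\in(\frac12,1)$, the distance to the limit is $O\big(t^{-(1-\alpha)/(2\alpha-1)}\big)$.*

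Like FFMDR, the method tolerates a relative error in the local solves. For $t\ge1$, suppose client $i$ accepts any $w_i^t$ for which

$$e_i^t:=w_i^t+\big(\beta\nabla_xf_i(w_i^t),-\eta\nabla_yf_i(w_i^t)\big)-s_i^t\quad\text{satisfies}\quad\|e_i^t\|\le\varepsilon\|w_i^t-w_i^{t-1}\|, \tag{6}$$

and then overwrites $s_i^t$ by $s_i^t+e_i^t$. The client can check (6) directly. A linearly convergent solver started at $w_i^{t-1}$ meets it within a number of steps independent of $t$.

**Proposition 4.** *Under Assumption 1 and (3), there is $\varepsilon>0$, depending only on $L,\mu,\beta,\eta,\lambda$, such that the summability statements of Theorem 2 and all of Theorem 4 remain valid with rule (6).*

## 5 Examples

**Private dual variables change the solution.** Take $g=h=0$ and

$$f_{1}(x,y)=\tfrac12(x-1)^2+xy-\tfrac\mu2y^2,\qquad f_{2}(x,y)=\tfrac12(x-1)^2-xy-\tfrac\mu2y^2 .$$

Then $\Psi(x)=\frac12(x-1)^2$, so the solution of (1) is $x=1$. The objective of FFMDR is $\frac12(x-1)^2+\frac{x^2}{2\mu}$, whose only stationary point is $\mu/(1+\mu)$.

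**The first condition is necessary.** Take $f_i=-\frac L2x^2-\frac\mu2y^2$, $g=Lx^2$ and $h=0$, so that $\Psi=\frac L2x^2$. If $\sum_is_{i,x}^t=0$, then $z_x^t=0$ and

$$s_x^{t+1}=\Big(1-\frac\lambda{1-\beta L}\Big)s_x^t .$$

This factor equals $-1$ when $\beta L=\nu$, and is smaller when $\nu<\beta L<1$.

**The second condition is necessary.** Let $x=(x_1,x')\in\mathbb R\times\mathbb R^2$ and $\theta=(x_1,y)\in\mathbb R^2$. Choose unit vectors $o_1,\dots,o_n\in\mathbb R^2$ with sum zero, and put

$$m=\frac{(1,\sqrt{\kappa-1})}{\sqrt\kappa},\qquad m_\perp=\frac{(\sqrt{\kappa-1},-1)}{\sqrt\kappa}.$$

Take $g=h=0$ and

$$f_i(x,y)=-\tfrac L2\langle m_\perp,\theta\rangle^2+L\langle o_i,x'\rangle\langle m,\theta\rangle . \tag{7}$$

The Hessian of $f_i$ has eigenvalues $-L,-L,L,0$, and $\partial_y^2f_i=-\mu$. Also $\Psi\equiv0$, so Assumption 1 holds.

**Proposition 5.** *On instance (7), the linear map $s^t\mapsto s^{t+1}$ has a real eigenvalue greater than $1$ if $\chi>1$. It has a nontrivial Jordan block at $1$ if $\chi=1$.*

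## 6 Conclusion

When the dual variable is shared, federated DR solves the intended minimax problem, and (3) is its exact convergence region. Quadratic instances determine the boundary. One potential function covers the whole interior, including nonsmooth convex regularizers. We leave open the corresponding region under partial participation.

## References

Anonymous. A fast federated method for minimax problems with sequential convergence guarantees. Manuscript under review.

H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 2009.

R. K. Brayton and J. K. Moser. A theory of nonlinear networks. I. *Quart. Appl. Math.*, 1964.

Z. Chen, Y. Zhou, T. Xu, and Y. Liang. Proximal gradient descent-ascent: Variable convergence under KŁ geometry. *ICLR*, 2021.

B. Evens, P. Pas, P. Latafat, and P. Patrinos. Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity. *Math. Program.*, 2025.

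B. Grimmer, H. Lu, P. Worah, and V. Mirrokni. The landscape of the proximal point method for nonconvex–nonconcave minimax optimization. *Math. Program.*, 2023.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

G. Li and T. K. Pong. Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Math. Program.*, 2016.

H. Li, F. Farnia, S. Das, and A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. *ICML*, 2022.

T. Lin, C. Jin, and M. I. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.

P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.

B. Ma, N. Xiao, and J. Zhang. Line-search and adaptive step sizes for nonconvex-strongly-concave minimax optimization. arXiv:2601.10086, 2026.

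P. Patrinos, L. Stella, and A. Bemporad. Douglas–Rachford splitting: Complexity estimates and accelerated variants. *CDC*, 2014.

P. Sharma, R. Panda, G. Joshi, and P. K. Varshney. Federated minimax optimization: Improved convergence analyses and algorithms. *ICML*, 2022.

W. Shen, M. Huang, J. Zhang, and C. Shen. Stochastic smoothed gradient descent ascent for federated minimax optimization. *AISTATS*, 2024.

Y. Shen et al. FedMM: Saddle point optimization for federated adversarial domain adaptation. arXiv preprint, 2021.

A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. *SIAM J. Optim.*, 2020.

Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen. FedDR: Randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization. *NeurIPS*, 2021.

G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

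M. Zhang, Z. Xu, and A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. arXiv:2609.17973, 2026.

S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He. The complexity of nonconvex-strongly-concave minimax optimization. *UAI*, 2021.

## A Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $k=\kappa-1$, and consider the auxiliary point

$$w''=w+(\delta_x,-\delta_y/k)=w'+(0,-\kappa\delta_y/k).$$

Smoothness at $w$ gives

$$F(w'')\ge F(w)+\langle\nabla_xF(w),\delta_x\rangle-\tfrac1k\langle\nabla_yF(w),\delta_y\rangle-\tfrac L2\|\delta_x\|^2-\tfrac L{2k^2}\|\delta_y\|^2 .$$

Strong concavity at $w'$, with $\mu\kappa^2=L\kappa$, gives

$$F(w'')\le F(w')-\tfrac\kappa k\langle\nabla_yF(w'),\delta_y\rangle-\tfrac{L\kappa}{2k^2}\|\delta_y\|^2 .$$

Combine the two bounds, and use

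$$\frac{\kappa\nabla_yF(w')-\nabla_yF(w)}k-\frac{\nabla_yF(w)+\nabla_yF(w')}2=\frac{\kappa+1}{2k}\,\xi_y .$$

The result is $\tau_F\ge-S/2$. Exchanging $w$ and $w'$ changes the sign of $\tau_F$ and leaves $S$ unchanged. ∎

*Proof of Proposition 3.* Mollification preserves both hypotheses, so we may assume that $F$ is $C^2$. Let $M$ be its Hessian at any point. Put $c=\sqrt{a^2-L^2}$, $\sigma=c/(a-\mu)$ and $\delta_\pm=(\delta_x,(1\pm\sigma)\delta_y)$. Since $M_{yy}\preceq-\mu I$ and $\|M\|\le L=\sqrt{(a-c)(a+c)}$,

$$\langle M\delta,\delta\rangle+\mu\sigma^2\|\delta_y\|^2\le\langle M\delta_+,\delta_-\rangle\le\tfrac{a-c}2\|\delta_+\|^2+\tfrac{a+c}2\|\delta_-\|^2 .$$

Hence

$$\langle M\delta,\delta\rangle\le a\|\delta_x\|^2+\big(a+(a-\mu)\sigma^2-2c\sigma\big)\|\delta_y\|^2=a\|\delta_x\|^2-b\|\delta_y\|^2 .$$

Taylor's formula completes the proof. ∎

## B Details for results in Section 4.1

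For a sequence $p^t$, write $p=p^t$, $p^+=p^{t+1}$, $\Delta p=p^+-p$ and $\bar p=(p+p^+)/2$. We often use $2\langle p,\Delta p\rangle=\Delta\|p\|^2-\|\Delta p\|^2$.

Let $G_x$ equal $\beta g$ on consensus vectors and $+\infty$ elsewhere. Define $G_y$ from $\eta h$ in the same way. Put

$$u:=(\beta\nabla_xF(w),-\eta\nabla_yF(w)),\qquad v:=2w-s-z .$$

In each block, with $G=G_x$ or $G_y$, Steps 1 and 2 say that

$$s=w+u,\qquad w-u=z+v,\qquad v\in\partial G(z),\qquad r=-(u+v). \tag{8}$$

In particular $z-v=2r+s$. Step 3 therefore gives

$$\Delta w+\Delta u=\lambda r,\qquad\Delta z-\Delta v=2\Delta r+\lambda r . \tag{9}$$

*Proof of (2).* The client average of $v_x/\beta=-r_x/\beta-\nabla_xF(w)$ lies in $\partial g(z_x)$. That of $v_y/\eta=-r_y/\eta+\nabla_yF(w)$ lies in $\partial h(z_y)$. Thus

$$\operatorname{dist}(0,\nabla_xf(z)+\partial g(z_x))\le\|r_x\|/\beta+L\|r\|,$$

$$\operatorname{dist}(0,-\nabla_yf(z)+\partial h(z_y))\le\|r_y\|/\eta+L\|r\| .$$

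By strong concavity, the second distance is at least $\mu\|z_y-y(z_x)\|$. Proposition 1 and the first bound now give (2). ∎

The next lemma constructs the memory terms.

**Lemma 1.** *Let $G$ be proper, closed and convex. Suppose that $v^t\in\partial G(z^t)$ and $\Delta z-\Delta v=2\Delta r+\lambda r$ for all $t$. Put $\tau_G=\Delta G(z)-\langle\bar v,\Delta z\rangle$ and $k_0=\frac{1+\nu}{2\nu}$. There are $A^t,B^t\ge0$ with $A^0=\frac\lambda2\|r^0\|^2$ such that*

$$\tau_G-\langle\Delta r,\Delta z\rangle\le k_0\langle\Delta z,\Delta v\rangle-\Delta A-B .$$

*Moreover, $A\le C_\lambda(B+\|\Delta z\|^2)$, where $C_\lambda$ depends only on $\lambda$.*

*Proof.* Define $\tilde v^0=v^0$ and $\tilde v^+=\nu\tilde v+(1-\nu)v$. Put $q=(\tilde v-v)/2$ and $p=r-q$. Then

$$2\Delta q+\lambda q=-\Delta v,\qquad2\Delta p+\lambda p=\Delta z .$$

It follows that

$$\langle\Delta p,\Delta z\rangle=(1+\nu)\|\Delta p\|^2+\tfrac\lambda2\Delta\|p\|^2,\qquad-\langle\Delta q,\Delta z\rangle=\tfrac12\langle\Delta z,\Delta v\rangle+\tfrac\lambda4\langle\tilde v-v,\Delta z\rangle . \tag{10}$$

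Let $\Gamma(z,v)=G(z)+G^*(v)-\langle z,v\rangle\ge0$ be the Fenchel gap. Put $D^t=\Gamma(z^t,\tilde v^t)$, which is finite, with $D^0=0$. Also put

$$\gamma:=\Gamma(z^+,v)=G(z^+)-G(z)-\langle v,\Delta z\rangle=\tau_G+\tfrac12\langle\Delta z,\Delta v\rangle .$$

The subgradient inequality at $z^+$ gives $\gamma\le\langle\Delta z,\Delta v\rangle$. We have $\Gamma(z^+,\tilde v)=D+\gamma-\langle\tilde v-v,\Delta z\rangle$. Convexity of $\Gamma(z^+,\cdot)$ therefore yields

$$D^+\le\nu D+\gamma-\nu\langle\tilde v-v,\Delta z\rangle . \tag{11}$$

Set

$$A=\tfrac\lambda2\|p\|^2+\tfrac\lambda{4\nu}D,\qquad B=(1+\nu)\|\Delta p\|^2+\tfrac{\lambda^2}{8\nu}D .$$

By (10) and (11),

$$\tau_G-\langle\Delta r,\Delta z\rangle\le\big(1+\tfrac\lambda{4\nu}\big)\gamma-\Delta A-B,$$

and $1+\frac\lambda{4\nu}=k_0$. The bound on $A$ follows from $\lambda p=\Delta z-2\Delta p$. ∎

We define $A_x,B_x$ by applying Lemma 1 to $(G_x,z_x,v_x,r_x)$. We define $A_y,B_y$ by applying it to the conjugate data $(G_y^*,v_y,z_y,-r_y)$, which satisfy its hypotheses by (8) and (9). Since $G(z)+G^*(v)=\langle z,v\rangle$ along the sequence, we have $\tau_{G^*}=-\tau_G$. Hence, in each block,

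$$T\le k_0\langle\Delta z,\Delta v\rangle-\Delta A-B, \tag{12}$$

where $T_x:=\tau_{G_x}-\langle\Delta r_x,\Delta z_x\rangle$ and $T_y:=-\tau_{G_y}+\langle\Delta r_y,\Delta v_y\rangle$.

### B.1 Proof of Theorem 1

**Step 1: one block.** Let $\varsigma=1$ for the $x$-block and $\varsigma=-1$ for the $y$-block. Put $E=G(z)+\langle u,r\rangle+\frac12\|r\|^2$. Using $\Delta w+\Delta r=\Delta z$ and $\bar u+\bar v=-\bar r$, and then (8) and (9),

$$\begin{aligned}\langle\bar u,\Delta w\rangle+\Delta E&=\tau_G-\langle\bar r,\Delta w-\Delta u\rangle\\&=\tau_G+\tfrac1\lambda\big(\|\Delta u\|^2-\|\Delta w\|^2\big)-\tfrac12\langle\Delta r,\Delta z+\Delta v\rangle .\end{aligned}$$

For either sign, this can be rewritten as

$$\varsigma\big(\langle\bar u,\Delta w\rangle+\Delta E\big)=\tfrac\varsigma\lambda\big(\|\Delta u\|^2-\|\Delta w\|^2\big)+T+\tfrac12\langle\Delta r,\Delta z-\Delta v\rangle . \tag{13}$$

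Relations (8) and (9) also give

$$\tfrac12\langle\Delta r,\Delta z-\Delta v\rangle=k_0\nu\|\Delta r\|^2+\tfrac\lambda4\Delta\|r\|^2, \tag{14}$$

$$\langle\Delta w,\Delta u\rangle+\langle\Delta z,\Delta v\rangle=\tfrac14\big(\|\lambda r\|^2-\|2\Delta r+\lambda r\|^2\big)=-\nu\|\Delta r\|^2-\tfrac\lambda2\Delta\|r\|^2 . \tag{15}$$

Let $K$ be $K_x$ or $K_y$. By (4), $K\ge\frac1\nu-\nu=\lambda k_0$. Insert (12) and (14) into (13). The term $\langle\Delta z,\Delta v\rangle+\nu\|\Delta r\|^2$ is nonnegative, so we may raise its coefficient from $k_0$ to $K/\lambda$. Eliminating it with (15) gives

$$\varsigma\langle\bar u,\Delta w\rangle+\Delta\Big[\varsigma E+\big(\tfrac K2-\tfrac\lambda4\big)\|r\|^2+A\Big]\le\tfrac\varsigma\lambda\big(\|\Delta u\|^2-\|\Delta w\|^2\big)-\tfrac K\lambda\langle\Delta w,\Delta u\rangle-B . \tag{16}$$

**Step 2: descent.** Divide (16) by $\beta$ in the $x$-block and by $\eta$ in the $y$-block, and add. The two weighted brackets sum to $H-F(w)$. The two leading inner products sum to $\Delta F(w)-\tau_F$. With $\mathcal B:=B_x/\beta+B_y/\eta$, we obtain

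$$\lambda\Delta H+\lambda\mathcal B\le\lambda\tau_F+\beta\|\xi_x\|^2-\frac{\|\delta_x\|^2}\beta-\eta\|\xi_y\|^2+\frac{\|\delta_y\|^2}\eta-K_x\langle\xi_x,\delta_x\rangle+K_y\langle\xi_y,\delta_y\rangle .$$

Since $K_x\ge\lambda k_0\ge\lambda/2$, Proposition 2 gives $\lambda\tau_F\le K_xS$. By the choice of $K_y$, this cancels both inner products. We also have $\|\xi_x\|^2\le L^2(\|\delta_x\|^2+\|\delta_y\|^2)$. Collecting terms,

$$\lambda(H_t-H_{t+1})\ge c_x\|\delta_x\|^2+c_y\|\delta_y\|^2+\eta\|\xi_y\|^2+\lambda\mathcal B . \tag{17}$$

This implies (5). Positivity of $c_x$ and $c_y$ is part of (4).

**Step 3: lower bound.** Apply Proposition 3 with $a=\omega/\beta>\kappa L$. Then $b>0$, and (4) gives

$$\frac1{b\eta}=\frac{\kappa\omega-\beta L}{\eta L(\omega-\kappa\beta L)}<\frac{\kappa\omega-\beta L}{\kappa-1}<K_y+\beta L . \tag{18}$$

For every $y\in\mathbb R^d$ we have $h(y)\ge h(z_y)+\langle v_y,y-z_y\rangle/\eta$. Also, $\nabla_yF(w)-v_y/\eta=r_y/\eta$. Therefore

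$$f(z_x,y)+g(z_x)-h(y)\le\Lambda+\frac\omega{2\beta}\|r_x\|^2+\frac1\eta\langle r_y,y-w_y-r_y\rangle-\frac b2\|y-w_y\|^2 .$$

Bounding the right side by its maximum over $y-w_y$ gives

$$\Psi(z_x)\le\Lambda+\frac\omega{2\beta}\|r_x\|^2+\Big(\frac1{b\eta}-2\Big)\frac{\|r_y\|^2}{2\eta}. \tag{19}$$

Write $\|r\|_*^2:=\|r_x\|^2/\beta+\|r_y\|^2/\eta$. Comparing (19) with the definition of $H$ and using (18),

$$H-\Psi(z_x)\ge\tfrac12(\nu-\beta L)\|r\|_*^2\ge0 .\qquad∎$$

### B.2 Proof of Theorem 2

Assume (3). By Theorem 1, $H_t$ is nonincreasing and bounded below, so $\sum_t\|w^{t+1}-w^t\|^2<\infty$. By (9) and smoothness, $\|r^t\|\le C\|w^{t+1}-w^t\|$. Together with (2), this proves (b) and both summability statements.

For the converse, the instances of Section 5 make the iteration linear: $s^{t+1}=Ms^t$ and $\lambda r^t=(M-I)s^t$.

If $\beta L\ge\nu$, the second example has an eigenvalue at most $-1$. If $\chi\ge1$, Proposition 5 gives an eigenvalue greater than $1$, or an orbit with constant nonzero residual. In each case (b) fails.

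It remains to obtain exponential growth with strongly convex $\Psi$. For $\beta L>\nu$, the second example already has strongly convex $\Psi$ and an eigenvalue below $-1$. For $\chi>1$, replace (7) by

$$(1-\varepsilon)f_i+\tfrac\varepsilon2\big(L\|x\|^2-\mu y^2\big),\qquad \varepsilon\in(0,1).$$

Assumption 1(i) is preserved. Choosing $y=\sqrt{\kappa-1}\,x_1$ shows that the quadratic form $\Psi$ is at least $\varepsilon\mu\|x\|^2/2$. For small $\varepsilon$, the matrix $M$ still has an eigenvalue $\zeta$ with $|\zeta|>1$, by continuity.

In either case, let $\ell$ be a left eigenvector for such an eigenvalue $\zeta$. Then $\lambda\,\ell^*r^t=(\zeta-1)\zeta^t\ell^*s^0$, which grows exponentially unless $\ell^*s^0=0$. ∎

### B.3 Proof of Theorem 3

The stated parameters satisfy (4), with $c_x=\frac1{2\beta}$ and $c_y\ge\frac3{4\eta}$. By (9), $r_x=\delta_x+\beta\xi_x$ and $r_y=\delta_y-\eta\xi_y$. Since $2\beta L^2=\frac1{2\eta}\le\frac1{8\beta}$,

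$$\|r\|_*^2\le\frac{17}{8\beta}\|\delta_x\|^2+\frac5{2\eta}\|\delta_y\|^2+2\eta\|\xi_y\|^2\le5(H_t-H_{t+1}). \tag{20}$$

Let $R=\|\hat x-z_x\|$. The function $\Psi+L\|\cdot-z_x\|^2$ is $L$-strongly convex, so $\frac32LR^2\le\Psi(z_x)-\Psi(\hat x)$. Smoothness of $F$ at $w$ and the subgradient inequality for $g$ at $z_x$ give

$$\Psi(\hat x)\ge f(\hat x,z_y)+g(\hat x)-h(z_y)\ge\Lambda-\frac{\|r_x\|R}\beta-LR^2-L\|r_x\|^2-\frac L2\|r_y\|^2 .$$

Combine these bounds with (19), and use $\|r_x\|R/\beta\le LR^2/4+\|r_x\|^2/(\beta^2L)$. The formula in (18) gives $\frac1{b\eta}\le\frac87\sqrt\kappa$, so

$$\frac L4R^2\le\Big(\frac\omega2+\frac1{\beta L}+\beta L\Big)\frac{\|r_x\|^2}\beta+\Big(\frac1{2b\eta}+\frac{\eta L}2\Big)\frac{\|r_y\|^2}\eta\le6\sqrt\kappa\,\|r\|_*^2 .$$

By (20), $4L^2R^2\le480\sqrt\kappa\,L\,(H_t-H_{t+1})$. Sum over $t$ and use $H_T\ge\inf\Psi$. ∎

## C Details for results in Section 4.2

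Below, $c$ and $C$ denote positive constants independent of $t$.

*Proof of Theorem 4.* Let $d_t=H_t-H_{t+1}$, which tends to zero. Monotonicity of $\partial G$ gives

$$\|\Delta z\|^2+\|\Delta v\|^2\le\|\Delta w-\Delta u\|^2\le C\|\delta\|^2 .$$

Lemma 1 and (17) then give $A_x^t+A_y^t\le Cd_t$. Smoothness gives $\Lambda_t\le\Psi(z_x^t)+\frac L2\|r^t\|^2$. With (2) and (9), we conclude that

$$\|s^{t+1}-s^t\|^2+\operatorname{dist}^2(0,\partial\Psi(z_x^t))\le Cd_t,\qquad0\le H_t-\Psi(z_x^t)\le Cd_t . \tag{21}$$

Hence $\Psi(z_x^t)\to H_*:=\lim H_t$. The sequence $z_x^t$ is bounded, because $\Psi(z_x^t)\le H_0$.

Let $\bar x$ be a cluster point. Lower semicontinuity gives $\Psi(\bar x)\le H_*$. Weak convexity and the vanishing subgradients in (21) give $\Psi(\bar x)\ge H_*$ and $0\in\partial\Psi(\bar x)$.

A KL exponent can always be increased, so assume $\alpha\ge\frac12$. Cover the compact set of cluster points by finitely many KL neighborhoods. For large $t$, this gives

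$$\max\{\Psi(z_x^t)-H_*,0\}\le Cd_t^{1/(2\alpha)} .$$

By (21), the gap $J_t:=H_t-H_*$ obeys a bound of the same form. Thus

$$J_t-J_{t+1}=d_t\ge cJ_t^{2\alpha}. \tag{22}$$

If some $J_t$ is zero, the iteration is constant from then on. Otherwise, (22) and concavity of $J\mapsto J^{1-\alpha}$ give

$$\sqrt{d_t}\le Cd_tJ_t^{-\alpha}\le C\big(J_t^{1-\alpha}-J_{t+1}^{1-\alpha}\big).$$

So $s^t$ has finite length and converges to some $s^*$, with $\|s^t-s^*\|\le CJ_t^{1-\alpha}$.

For $\alpha=\frac12$, (22) gives geometric decay of $J_t$. For $\alpha>\frac12$, it gives $J_{t+1}^{1-2\alpha}-J_t^{1-2\alpha}\ge c(2\alpha-1)$, so $J_t=O(t^{-1/(2\alpha-1)})$. Finally, $w^t$ and $z^t$ are Lipschitz functions of $s^t$, and $r^t\to0$ together with (2) identifies their common limit. ∎

*Proof of Proposition 4.* After the overwrite, (8) still holds exactly. So do (2) and the lower bound $H_t\ge\Psi(z_x^t)$, which use only (8).

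In (9), $\lambda r$ is replaced by $\lambda r+e$, where $e=e^{t+1}$ and $\|e\|\le\varepsilon\|\delta\|$. This adds the following terms to the right sides, in each block:

- $\pm\langle e,\Delta p\rangle$ in the first identity of (10);
- $\frac\varsigma\lambda\langle e,\Delta w-\Delta u\rangle$ in (13);
- $\frac12\langle e,\Delta r\rangle$ in (14);
- $-\langle e,\Delta r\rangle$ in (15).

We have $\|\Delta w-\Delta u\|+\|\Delta r\|\le C\|\delta\|$ and $\|\Delta p\|^2\le B$. The total error in (17) is therefore at most $C\varepsilon(\|\delta\|^2+\mathcal B)$. For small $\varepsilon$, (17) holds with its right side halved.

The estimates $\|r\|+\|\Delta s\|\le C\|\delta\|$ and $A\le C(B+\|\delta\|^2)$ also persist. These are all that the proofs of summability and of Theorem 4 use. ∎

## D Proof of Proposition 5

Consider the three-dimensional space of stacked vectors in which all clients share $\theta$, and client $i$ has $x'=c\,o_i$ for a common scalar $c$. Put $N=\operatorname{diag}(\beta,-\eta)$. For $w=(\theta,c)$ in this space, $u$ also lies in it, with

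$$u_\theta=LN\big(c\,m-m_\perp m_\perp^\top\theta\big),\qquad u_c=\beta L\,m^\top\theta .$$

Since $\sum_io_i=0$, the residual is $r=(-u_\theta,-c)$. The space is therefore invariant under the iteration matrix $M$.

The map $w\mapsto s=w+u$ is invertible. For $\sigma:=(\zeta-1)/(\zeta-1+\lambda)$,

$$(\zeta I-M)s=(\zeta-1+\lambda)\,\big(\sigma\theta+u_\theta,\ c+\sigma u_c\big).$$

Eliminate $c$ by a Schur complement. On the invariant space, the characteristic polynomial of $M$ is then a nonzero multiple of

$$(\zeta-1+\lambda)^3\det\big(\sigma Q-Lm_\perp m_\perp^\top\big),\qquad Q:=N^{-1}-\beta L^2mm^\top .$$

This $2\times2$ determinant equals $\sigma(\sigma\det Q-L\,m^\top Qm)$. Direct computation gives

$$m^\top Qm=\frac{1-\chi}{\kappa\beta},\qquad\det Q=-\frac P{\kappa\beta\eta},\qquad P:=\kappa-\beta^2L^2+(\kappa-1)\beta\eta L^2>0 .$$

Its roots are $\sigma=0$ and $\sigma_*=\eta L(\chi-1)/P$. We have $\sigma_*<1$, because

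$$P-\eta L(\chi-1)=(1-\beta L)\big(\kappa+\beta L+\eta L(1+\kappa\beta L)\big)>0 .$$

The three eigenvalues are therefore

$$1-\lambda,\qquad1,\qquad1+\frac{\lambda\sigma_*}{1-\sigma_*}.$$

If $\chi>1$, the last one exceeds $1$. If $\chi=1$, the eigenvalue $1$ is double. Its eigenspace is given by $r=0$, that is, $c=0$ and $m_\perp^\top\theta=0$. This eigenspace is one-dimensional, so $M$ has a nontrivial Jordan block at $1$. ∎
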